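\documentclass[letterpaper,onecolumn,12pt]{article}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\defeq}{\overset{\mathrm{def}}{=}}
\newcommand{\tr}{\intercal}
\newcommand{\proof}{\noindent\textbf{Proof. }}
\newcommand{\qed}{\hfill$\diamond$}
\newcommand{\pt}[1]{\medskip\noindent\textit{Part #1.}}

\title{\textbf{Lower Bounds for Polytopic Dual Control}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polytopic dual control turns output-feedback problems for constrained linear systems into convex programs with one control input for each extreme vertex polytope. This paper bounds the number of such polytopes that is needed, whatever the template. The systems considered have an orthogonal state matrix and $s$ outputs with errors in a simplex, which is an interval for $s=1$. The lower bounds apply to all invariant information ensembles that can be reached from a large prior, and to all invariant ensembles if the disturbance set has interior points. For $d$ oscillators with badly approximable frequencies and one output, keeping the output within $1+\epsilon$ times the error bound requires $\exp(\Omega(\epsilon^{-d/2}))$ polytopes. For every fixed factor between $1$ and $s+1$, there are systems with at most $n$ states that require $\exp(\exp(\Omega(n)))$ polytopes. For fully actuated systems without disturbances, these bounds are sharp: the first up to a logarithm in the exponent, which is absent for $d=1$, and the second up to the constant in $\Omega(n)$. For such systems, a single convex set suffices at the factor $s+1$.
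\end{abstract}

\section{Introduction}
A controller that observes a linear system through a sensor with bounded errors knows only a set of possible states. To plan ahead, it must reason about all sets that it may come to know. Houska~\cite{Houska2023} collects these sets in information ensembles, shows that their shapes are independent of the control law, and derives a convex program for the resulting dual control problem. This program assigns one input to each of finitely many \emph{extreme vertex polytopes} and treats all other information sets by Minkowski interpolation.

\bigskip\noindent
The two-state case study in~\cite{Houska2023} uses $60$ extreme vertex polytopes, and the article closes by asking for systematic ways of trading conservatism against complexity. Two questions decide how far such a tradeoff can go:
\begin{enumerate}
\item[i.] For a fixed system, how fast must the number of extreme vertex polytopes grow as the conservatism tends to zero?
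\item[ii.] For a fixed amount of conservatism, how fast must it grow with the number of states?
\end{enumerate}
This paper answers both questions for undamped oscillators, the standard model of periodic signals.

\subsection{Literature Review}
Feedback from information sets goes back to~\cite{Bertsekas1973,Witsenhausen1968}; see also~\cite{Shamma1999}. Invariant collections of such sets are studied in~\cite{Artstein2011}, and affine output feedback in~\cite{Goulart2007}. The method of~\cite{Houska2023} lifts vertex control~\cite{Gutman1986} from points to configuration-constrained polytopes~\cite{Villanueva2024}. Later work surveys these templates~\cite{Houska2025} and studies their ability to approximate convex bodies~\cite{Houska2026}. Lower bounds for approximating one body by one polytope can be found in~\cite{Huang2026,Litvak2014}. We know of no earlier lower bound on the number of extreme vertex polytopes.

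The closest results count convex bodies. Those in the unit ball of $\mathbb R^n$ have metric entropy of order $\epsilon^{-(n-1)/2}$~\cite{Bronshtein1976,Dudley1974}, and doubly exponentially many are needed at any fixed Banach--Mazur distance~\cite{Litvak2014,Pisier2015}. Such counts do not answer the above questions, because Minkowski interpolation can save an exponential; see Remark~\ref{rem::entropy}.

Several ingredients of the proofs are borrowed. Encoding a long word in the caps of a body is the idea behind these entropy bounds and behind streaming lower bounds~\cite{Agarwal2015}. The fact that convex hulls do not improve correlations with random signs is standard in learning theory~\cite{Boucheron2005}. The random choice of frequencies follows~\cite{Alon1994}, and the decomposition of polytopes uses type cones~\cite{McMullen1973}. For $s=1$, the threshold $2$ is the familiar factor of interpolatory estimators~\cite{Milanese1991}.

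\subsection{Contribution}
The results concern systems with an orthogonal state matrix and $s$ outputs whose errors lie in a simplex. The task is to keep the output within $\gamma$ times the reflected error set. The ensembles are required to be \emph{complete}. This holds automatically if they can be reached from a large prior, or if they are invariant and the disturbance set has interior points. The lower bounds hold for all templates, input matrices, and disturbance sets. The upper bounds assume full actuation and zero or small disturbances.

\bigskip\noindent
\textbf{Accuracy.} For one undisturbed oscillator with a badly approximable frequency and a position sensor, the least number of polytopes at $\gamma=1+\epsilon$ is $\exp(\Theta(\epsilon^{-1/2}))$. Thus, polytopic dual control has no approximation scheme of size polynomial in $1/\epsilon$, even for a fixed system with two states. For $d$ oscillators and almost all frequencies, the number is $\exp(\epsilon^{-d/2+o(1)})$.

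\bigskip\noindent
\textbf{Dimension.} For fixed $s$ and $1<\gamma<s+1$, the worst case over undisturbed systems with at most $n$ states is $\exp(\exp(\Theta(n)))$. Since $s$ is arbitrary, no constant conservatism factor avoids this growth for all sensors. The examples remain feasible under exponentially small disturbances of full dimension.

\bigskip\noindent
\textbf{Threshold.} At $\gamma=s+1$, one convex set suffices for every undisturbed system in the class. For a scalar sensor, the worst case therefore drops from doubly exponential to one exactly at the factor $2$.

\subsection{Overview}
\begin{itemize}
\item Section~\ref{sec::setting} defines the size of a polytopic solution without reference to a template.
\item Section~\ref{sec::window} gives the construction behind the upper bounds.
\item Section~\ref{sec::accuracy} treats the dependence on the accuracy, see Theorem~\ref{thm::accuracy}.
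\item Section~\ref{sec::dimension} treats the dependence on the dimension, see Theorems~\ref{thm::dimension} and~\ref{thm::worst}.
\item Section~\ref{sec::conclusions} discusses what the results leave open.
\end{itemize}

\subsection{Notation}
Information sets are nonempty compact subsets of $\mathbb R^n$, with support function $h_X(a)=\max_{x\in X}a^\tr x$. A functional $\phi$ on such sets is Minkowski linear if $\phi(\lambda X+\lambda'X')=\lambda\phi(X)+\lambda'\phi(X')$ for all $\lambda,\lambda'\ge0$. We write $[M]=\{0,\ldots,M-1\}$. Logarithms are natural. Hoeffding's inequality~\cite{Hoeffding1963} states that independent random variables $Z_t$, $t\in[M]$, each confined to an interval of length $\Lambda$, satisfy
\begin{equation}
\label{eq::hoeffding}
\Pr\Big(\sum_{t}(Z_t-\mathrm EZ_t)\le-M\tau\Big)\ \le\ \exp(-2M\tau^2/\Lambda^2)\qquad\text{for all }\tau\ge0 .
\end{equation}

\section{Vertex Certificates}
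\label{sec::setting}
This section isolates the properties of polytopic dual control on which the lower bounds rest.

\subsection{Constrained Linear Systems}
We consider systems
\[
x_{k+1}=Ax_k+Bu_k+w_k,\qquad\eta_k=Cx_k+v_k
\]
with $x_k\in\mathbb R^n$, $u_k\in\mathbb U$, $w_k\in\mathbb W$, and $v_k\in\mathbb V$. The set $\mathbb U$ is convex, $\mathbb W$ is a polytope, and both are nonempty. The system is called \emph{undisturbed} if $\mathbb W=\{0\}$, and \emph{fully actuated} if $B=I$ and $\mathbb U=\mathbb R^n$. The following assumption is in force throughout.

\begin{assumption}
\label{ass::1}
The matrix $A$ is orthogonal, $C\in\mathbb R^{s\times n}$ has full row rank, $(A,C)$ is observable, and
\[
\mathbb V=\{v\in\mathbb R^s\mid v_1,\ldots,v_s\ge-1,\ \ v_1+\ldots+v_s\le1\}.
\]
\end{assumption}
For $s=1$, this means that $\mathbb V=[-1,1]$. We set $m=s+1$. For $t\in\mathbb Z$, let $a_{t,1}^\tr,\ldots,a_{t,s}^\tr$ be the rows of $CA^t$, and let $a_{t,0}=-(a_{t,1}+\ldots+a_{t,s})$. The state constraint at \emph{level} $\gamma$ is
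\[
\mathbb X_\gamma\ \defeq\ \{x\mid-Cx\in\gamma\mathbb V\}\ =\ \{x\mid\forall i\in[m]:\ a_{0,i}^\tr x\le\gamma\}.
\]
The \emph{output radius} of an information set is
\[
r(X)\ \defeq\ \frac1m\sum_{i\in[m]}h_X(a_{0,i}),\qquad\text{so that}\qquad r(A^tX)=\frac1m\sum_{i\in[m]}h_X(a_{t,i}).
\]
It is monotone, Minkowski linear, and translation invariant. Since $C$ has full row rank, a translation can make all $m$ numbers $h_X(a_{0,i})$ equal to $r(X)$. Hence, $X$ has a translate in $\mathbb X_\gamma$ if and only if $r(X)\le\gamma$. For the same reason, the sensor ensemble of~\cite{Houska2023} is
\[
\mathfrak V\ \defeq\ \{X\mid\exists\eta:\ \eta-CX\subseteq\mathbb V\}\ =\ \{X\mid r(X)\le1\}.
\]
If $x'\in X$, all support values of $X-x'$ are nonnegative. This gives
\begin{equation}
\label{eq::diam}
\forall x,x'\in X,\qquad|a_{t,i}^\tr(x-x')|\ \le\ m\,r(A^tX).
\end{equation}
The size of the disturbances is measured by $\delta\defeq\sup_{t\in\mathbb Z}r(A^t\mathbb W)$.

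\subsection{Complete Ensembles}
As in~\cite{Houska2023}, an \emph{information ensemble} is a family of information sets that is closed under passing to compact subsets. A sequence of ensembles $\mathfrak X_0,\mathfrak X_1,\ldots$ is an \emph{information tube} if for every $X\in\mathfrak X_k\cap\mathfrak V$ there is a $u\in\mathbb U$ with $AX+Bu+\mathbb W\in\mathfrak X_{k+1}$. An ensemble is \emph{invariant} if the constant sequence is a tube. We say that $X$ \emph{fits into} $\mathfrak X$ if a translate of $X$ belongs to $\mathfrak X$. The next lemma is the part of the intrinsic separation principle that is needed here.

\begin{lemma}
\label{lem::survival}
Let $\mathfrak X_0,\ldots,\mathfrak X_t$ be an information tube. If $X$ fits into $\mathfrak X_0$ and $r(A^kX)\le1$ for all $k\in[t]$, then $A^tX$ fits into $\mathfrak X_t$.
\end{lemma}

\proof If $k<t$ and $A^kX+c\in\mathfrak X_k$, then this set belongs to $\mathfrak V$. Thus, $A^{k+1}X+Ac+Bu+w\in\mathfrak X_{k+1}$ for some $u\in\mathbb U$ and any $w\in\mathbb W$. The claim follows by induction.\qed

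\bigskip\noindent
The sets that the sensor may fail to shrink forever form the ensemble
\[
\mathfrak Y\ \defeq\ \{X\mid\forall t\in\mathbb Z:\ r(A^tX)\le1\}.
\]

\begin{definition}
An ensemble is called complete if every set in $\mathfrak Y$ fits into it.
\end{definition}

Completeness excludes trivial solutions, such as a state that is known exactly and never disturbed. It costs nothing in the following situations.

\begin{lemma}
\label{lem::complete}
\begin{enumerate}
\item If the first ensemble of a tube contains a ball whose radius exceeds a constant depending only on $(A,C)$, then all ensembles of the tube are complete.
\item If $\mathbb W$ has interior points, every nonempty invariant ensemble is complete.
\item Every complete ensemble satisfies $\sup_{X\in\mathfrak X}r(X)\ge1$.
\end{enumerate}
\end{lemma}

\proof By~\eqref{eq::diam} and observability, the sets in $\mathfrak Y$ have uniformly bounded diameters, so they have translates in a large ball. As $A\mathfrak Y=\mathfrak Y$, Lemma~\ref{lem::survival} yields the first statement.

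Next, let $X\in\mathfrak Y$. Since $A$ is orthogonal, there is an integer $q$ such that each set $\frac1qA^tX$ has a translate in $\mathbb W$. The sets $X_k=\frac kqA^{k-q}X$, $0\le k\le q$, belong to $\mathfrak V$, and $X_{k+1}$ has a translate in $AX_k+\mathbb W$. The singleton $X_0$ fits into the invariant ensemble. By induction, so does $X_q=X$.

Finally, a two-point set $X$ can be scaled such that $\sup_tr(A^tX)=1$. All sets $A^tX$ then belong to $\mathfrak Y$, which proves the third statement.\qed

\subsection{Extreme Vertex Polytopes}
Nonempty compact convex sets $P_1,\ldots,P_J$ \emph{generate} the ensemble
\[
\langle P_j\rangle\ \defeq\ \Big\{X\ \Big|\ \exists\theta\ge0:\ \sum_j\theta_j=1,\ \ X\subseteq\sum_j\theta_jP_j\Big\}.
\]
At stage $k$, the program in~\cite[Section~6]{Houska2023} provides an ensemble $\mathfrak P(z_k)$, extreme vertex polytopes $Q_{k,j}=P(\Omega_j\zeta_k)$, and inputs $u_{k,j}\in\mathbb U$, where $j$ runs through an index set $\mathbb J$. It has more than $|\mathbb J|$ variables per stage. Its guarantee, \cite[Theorem~3]{Houska2023}, rests on the inclusions
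\begin{equation}
\label{eq::source}
\mathfrak P(z_k)\cap\mathfrak V\subseteq\langle Q_{k,j}\rangle\qquad\text{and}\qquad\langle AQ_{k,j}+Bu_{k,j}+\mathbb W\rangle\subseteq\mathfrak P(z_{k+1}).
\end{equation}
Nothing else about the templates is used below. The stationary version of the program, which computes invariant and terminal ensembles, leads to the following notion.

\begin{definition}
\label{def::certificate}
A vertex certificate of size $J$ and level $\gamma$ consists of nonempty compact convex sets $Q_1,\ldots,Q_J$ and inputs $u_1,\ldots,u_J\in\mathbb U$ such that the sets $P_j=AQ_j+Bu_j+\mathbb W$ satisfy
\[
\langle P_j\rangle\cap\mathfrak V\subseteq\langle Q_j\rangle\qquad\text{and}\qquad P_1,\ldots,P_J\subseteq\mathbb X_\gamma .
\]
It is called complete if $\langle P_j\rangle$ is complete. The least size of a complete certificate of level $\gamma$ is denoted by $J(\gamma)\in\mathbb N\cup\{\infty\}$.
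\end{definition}

The ensemble $\langle P_j\rangle$ is invariant: if $X\subseteq\sum_j\theta_jQ_j$, one applies the input $\sum_j\theta_ju_j$. By~\eqref{eq::source}, a solution of the stationary program with state constraint $\mathbb X_\gamma$ gives a certificate of size $|\mathbb J|$. Lemma~\ref{lem::complete} then implies
\[
|\mathbb J|\ \ge\ J(\gamma)
\]
if $\mathbb W$ has interior points, or if the solution serves as a terminal ensemble for a large prior. The same lemma shows that no level below $1$ is possible. For undisturbed and fully actuated systems, every level above $1$ is possible by Theorem~\ref{thm::worst}. In that case, $\gamma$ is exactly the conservatism factor.

The lower bounds will be proven under a weaker hypothesis.

\begin{definition}
An ensemble $\langle P_j\rangle$ is called $(\gamma,N)$-admissible if it is complete and is the first element of an information tube $\mathfrak X_0,\ldots,\mathfrak X_{N-1}$ all of whose sets satisfy $r(X)\le\gamma$.
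\end{definition}

The later ensembles and the control laws are arbitrary here. A complete certificate of level $\gamma$ gives a $(\gamma,N)$-admissible ensemble for every $N$. By~\eqref{eq::source}, one also obtains such an ensemble with $|\mathbb J|$ generators from the finite horizon program, if it starts from a large prior and meets the constraint $\mathbb X_\gamma$ on $N$ consecutive later stages.

\section{Window Ensembles}
\label{sec::window}
This section constructs certificates from the sets that are compatible with the last $M$ measurements.

\begin{proposition}
\label{prop::window}
Let the system be fully actuated, and let $M\ge2$ and $\beta\ge1$. Assume that the vectors $a_{-t,i}$ with $t\in[M]$ and $i\in[m]$ span $\mathbb R^n$, and that
\begin{equation}
\label{eq::predict}
r(AX)\ \le\ \beta\max_{t\in[M]}r(A^{-t}X)
\end{equation}
for all information sets $X$. Then there is a complete certificate of level $\gamma=\beta(1+M\delta)$ that consists of $J$ polytopes, where
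\[
\log J\ \le\ (n+2)\,mM\log(mM).
\]
If $n=2$, $s=1$, and the above $2M$ vectors have distinct directions, one can achieve $\log J\le6M$.
\end{proposition}

\proof The first part of the proof selects the polytopes and the second part selects the inputs.

\pt{I} Let $L=mM$, let $Y\in\mathbb R^{L\times n}$ have the rows $a_{-t,i}^\tr$, and let $P(y)=\{x\mid Yx\le y\}$. These sets are bounded, since the rows span $\mathbb R^n$ and sum to zero. For a number $R\ge m$, to be fixed later, the polytope
\[
\mathbb P\ \defeq\ \Big\{y\in\mathbb R^L\ \Big|\ \|y\|_\infty\le R,\ \ \forall t\in[M]:\ \frac1m\sum_iy_{t,i}\le1+t\delta\Big\}
\]
is described by at most $3L$ inequalities. We construct nonempty polytopes $Q_j=P(y^j)$, with $y^j\in\mathbb P$, such that
\begin{equation}
\label{eq::cover}
y(X)\defeq\big(h_X(a_{-t,i})\big)_{t,i}\in\mathbb P\qquad\Longrightarrow\qquad X\in\langle Q_j\rangle .
\end{equation}
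For a set $I$ of $n$ independent rows, let $x_I(y)=Y_I^{-1}y_I$. Given $y=y(X)\in\mathbb P$, consider the polytope of all $y'\in\mathbb P$ that satisfy $Yx_I(y')\le y'$ for every $I$ with $x_I(y)\in P(y)$. It contains $y$, so $y=\sum_j\theta_jy^j$ is a convex combination of its vertices. Every vertex of $P(y)$ has the form
\[
x_I(y)\ =\ \sum_j\theta_jx_I(y^j)\ \in\ \sum_j\theta_jP(y^j).
\]
Consequently, the sets $P(y^j)$ are nonempty, and $X\subseteq P(y)\subseteq\sum_j\theta_jP(y^j)$. Each $y^j$ is the unique solution of $L$ equations from a list of at most $3L+L^{n+1}\le L^{n+2}$ equations, and this list does not depend on $X$. Thus, $J\le L^{(n+2)L}$ polytopes suffice.

In the planar case, the support vectors $y(X)$ form a cone that is described by $L$ inequalities, which state that the edge lengths of the circumscribed polygon are nonnegative. On this cone, the vertices of $P(y)$ are the points $x_I(y)$ for the pairs $I$ of adjacent normals. The above argument then needs only the vertices of the intersection of this cone with $\mathbb P$. There are at most $2^{4L}\le e^{6M}$ of them.

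\pt{II} We have $r(A^{-t}Q_j)\le1+t\delta$ for all $t\in[M]$. By~\eqref{eq::predict},
\[
r(AQ_j+\mathbb W)\ \le\ \beta(1+(M-1)\delta)+\delta\ \le\ \gamma .
\]
By~\eqref{eq::diam}, the diameters of the sets $AQ_j+\mathbb W$ have a bound that does not depend on $R$. We first translate each of them so that it contains the origin, and then apply the shortest translation that equalizes its support values in the directions $a_{0,i}$. This defines inputs $u_j$ for which the sets $P_j=AQ_j+u_j+\mathbb W$ lie in $\mathbb X_\gamma$ and in a ball that does not depend on $R$. We fix $R$ such that $\|y(X)\|_\infty\le R$ for all information sets $X$ in this ball.

Now let $X\in\langle P_j\rangle\cap\mathfrak V$. Then $r(X)\le1$ and, for $1\le t<M$,
\[
r(A^{-t}X)\ \le\ \max_jr(A^{-(t-1)}Q_j)+r(A^{-t}\mathbb W)\ \le\ 1+t\delta .
\]
Hence, $X\in\langle Q_j\rangle$ by~\eqref{eq::cover}. Finally, if $X\in\mathfrak Y$, any translate of $A^{-1}X$ that contains the origin has its support vector in $\mathbb P$. Thus, $A^{-1}X$ fits into $\langle Q_j\rangle$, and $X$ fits into $\langle P_j\rangle$.\qed

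\begin{remark}
The planar construction uses the vertices of one polytope over one configuration cone, as in~\cite{Houska2023}. For $n>2$, we do not construct template matrices. All upper bounds are meant in the sense of Definition~\ref{def::certificate}.
\end{remark}

\section{Dependence on the Accuracy}
\label{sec::accuracy}
This section keeps the system fixed and lets the level tend to $1$.

\subsection{Oscillators}
We identify $\mathbb R^{2d}$ with $\mathbb C^d$ and consider, for $x=(z_1,\ldots,z_d)$ and $\alpha\in\mathbb R^d$, the matrices given by
\begin{equation}
\label{eq::oscillators}
Ax=\big(e^{2\pi\mathrm i\alpha_l}z_l\big)_{l=1}^d,\qquad Cx=\sum_{l=1}^d\mathrm{Re}\,z_l .
\end{equation}
Here $s=1$. We write $a_t=a_{t,1}$, so that $r(A^tX)$ is half the width of $a_t^\tr X$. In this section, $\|x\|=\sum_l|z_l|$. This norm is preserved by $A$, and $|a_t^\tr x|\le\|x\|$. Therefore, $\mathfrak Y$ contains all sets of diameter at most $2$.

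\begin{example}
If $d=1$ and $\alpha$ is irrational, the vectors $a_t$ are dense in the unit circle. Then $\mathfrak Y$ consists precisely of the planar sets of Euclidean diameter at most $2$. Its extreme sets in the sense of~\cite{Houska2023}, that is, its maximal elements, are the bodies of constant width $2$; see~\cite{Chakerian1983}.
\end{example}

The vectors $p_t=\frac1d(e^{-2\pi\mathrm it\alpha_l})_{l=1}^d$ satisfy $\|p_t\|=a_t^\tr p_t=1$. For a given $M$, two numbers $\kappa,b>0$ describe how evenly the orbit is spread:
\begin{align}
\label{eq::separated}
\|p_t\pm p_k\|&\le2-2\kappa&&\text{whenever }0<|t-k|<2M,\\
\label{eq::dense}
\|x\|&\le(1+b)\max_{k\le t<k+M}a_t^\tr x&&\text{for all }x\text{ and all }k\in\mathbb Z .
\end{align}
They can be estimated under the Diophantine condition
\begin{equation}
\label{eq::dio}
\exists c_0\in(0,1]:\quad\forall t\ge1,\quad\mathrm{dist}_\infty(t\alpha,\mathbb Z^d)\ \ge\ c_0\,t^{-(1+\xi)/d}.
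\end{equation}
If~\eqref{eq::dio} holds with $\xi=0$, then $\alpha$ is called badly approximable. An example is $\alpha_l=2^{l/(d+1)}$; see~\cite[Chapter~II]{Schmidt1980}. By the Borel--Cantelli lemma, almost every $\alpha$ satisfies~\eqref{eq::dio} for all $\xi>0$.

\begin{lemma}
\label{lem::dio}
If~\eqref{eq::dio} holds with $0\le\xi<\frac1{2d}$, there are $c_1,c_2>0$ such that~\eqref{eq::separated} and~\eqref{eq::dense} hold for all large $M$ with
\[
\kappa=c_1M^{-2/d-2\xi}\qquad\text{and}\qquad b=c_2M^{-2/d+4\xi}.
\]
In particular, $(A,C)$ is observable.
\end{lemma}

\proof For $0<t<2M$, there is an index $l$ with
\[
\psi\ \defeq\ \frac\pi2\,\mathrm{dist}(2t\alpha_l,\mathbb Z)\ \ge\ c_0(4M)^{-(1+\xi)/d}.
\]
We have $\psi\le\pi/4$ and $|1\pm e^{2\pi\mathrm it\alpha_l}|\le2\cos\psi\le2-2\psi^2/3$. Thus, $\|p_k\pm p_{k+t}\|\le2-2\psi^2/(3d)$, which gives~\eqref{eq::separated}.

The second estimate is a standard transference argument. For $T\ge1$, the lattice
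\[
\{(t/T,\ T^{1/d}(t\alpha-q))\mid t\in\mathbb Z,\ q\in\mathbb Z^d\}
\]
has determinant $1$. By~\eqref{eq::dio}, its nonzero vectors have maximum norm at least $c_0T^{-\xi/d}$. Minkowski's second theorem states that the product of its $d+1$ successive minima in this norm is at most $1$. The largest one is therefore at most $c_0^{-d}T^\xi$, and every point lies within distance $R=\frac{d+1}2c_0^{-d}T^\xi$ of the lattice. For any $\varphi\in\mathbb R^d$, we apply this to the point $(R,T^{1/d}\varphi)$ and obtain an integer $t$ with
\[
0\le t\le2RT\qquad\text{and}\qquad\mathrm{dist}_\infty(t\alpha-\varphi,\mathbb Z^d)\le\rho\defeq RT^{-1/d}.
\]
We choose $T$ such that $2RT=M-1$. Then $\rho=O(M^{(\xi-1/d)/(1+\xi)})=O(M^{-1/d+2\xi})$. The choice $\varphi_l=-\arg(z_l)/(2\pi)$ gives $a_t^\tr x\ge\cos(2\pi\rho)\|x\|$. This proves~\eqref{eq::dense} for $k=0$, and hence for all $k$, since $A$ preserves the norm.\qed

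\subsection{A Lower Bound}
The difficulty in bounding $J$ is that a generator need not resemble the sets that it helps to cover. The following proof therefore tests the generators with Minkowski linear functionals.

\begin{proposition}
\label{prop::accuracy}
Let~\eqref{eq::separated} and~\eqref{eq::dense} hold with $b\le1$, and let $0\le\epsilon\le\kappa/16$. For any $B$, $\mathbb U$, and $\mathbb W$, every $(1+\epsilon,2M)$-admissible ensemble $\mathfrak X_0=\langle P_1,\ldots,P_J\rangle$ satisfies
\[
\log J\ \ge\ \frac{M\kappa^2}{8b^2}.
\]
\end{proposition}

\proof The proof has three parts. They bound the widths of the generators, construct $2^M$ test sets, and show that one generator can serve only a few of them.

\pt{I} Let $\omega$ be the maximum of $r(A^tP_j)$ over all $j$ and $t\in[2M]$. We claim that $\omega\le1+2\epsilon$, and may assume that $\omega>1$. There are $t\in[2M]$ and a vector $y$ such that $\{\pm y\}$ fits into $\mathfrak X_0$, $a_t^\tr y=\omega$, and $|a_k^\tr y|\le\omega$ for all $k\in[2M]$. By completeness, $\{\pm p_t\}$ fits into $\mathfrak X_0$, too. Since $\mathfrak X_0$ is closed under Minkowski averages, so does $\{\pm y'\}$, where
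\[
y'=(1-\lambda)p_t+\lambda y,\qquad\lambda=\frac{2\kappa}{\omega-1+2\kappa}.
\]
For $k\in[t]$, we have $1+|a_k^\tr p_t|\le\max_\pm\|p_k\pm p_t\|\le2-2\kappa$, and thus
\[
|a_k^\tr y'|\ \le\ (1-\lambda)(1-2\kappa)+\lambda\omega\ =\ 1 .
\]
Lemma~\ref{lem::survival} and admissibility yield $a_t^\tr y'=1+\lambda(\omega-1)\le1+\epsilon$. This is equivalent to $(\omega-1)(2\kappa-\epsilon)\le2\kappa\epsilon$, and the claim follows.

\pt{II} For $\sigma\in\{-1,1\}^M$, let
\[
X_\sigma\ \defeq\ \{(1+\kappa)\sigma_tp_t\mid t\in[M]\}\ \cup\ \{\pm p_k\mid M\le k<2M\}.
\]
By~\eqref{eq::separated}, this set has diameter at most $2$. Thus, it fits into $\mathfrak X_0$.

Let $\beta=1+b$. By~\eqref{eq::dense}, the support function of $\beta\,\mathrm{conv}\{a_M,\ldots,a_{2M-1}\}$ dominates each function $x\mapsto a_t^\tr x$. Hence,
\[
a_t=\sum_{k=M}^{2M-1}c_{t,k}\,a_k\qquad\text{with}\quad c_{t,k}\ge0,\quad\sum_kc_{t,k}=\beta .
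\]
Consequently, the monotone and Minkowski linear functionals
\[
\phi_{t,\pm1}(X)\ \defeq\ h_X(\pm a_t)+\sum_kc_{t,k}\,h_X(\mp a_k),\qquad t\in[M],
\]
are translation invariant. Moreover, $\phi_{t,\sigma_t}(X_\sigma)\ge1+\kappa+\beta$. As a translate of $X_\sigma$ lies in a Minkowski average of the generators, there is for every $\sigma$ an index $j$ with
\begin{equation}
\label{eq::served}
\sum_{t\in[M]}\phi_{t,\sigma_t}(P_j)\ \ge\ M(1+\kappa+\beta).
\end{equation}

\pt{III} We fix $j$, draw $\sigma$ uniformly at random, and set $\overline\omega=1+2\epsilon$. Sublinearity gives $h_{P_j}(\pm a_t)\le\sum_kc_{t,k}h_{P_j}(\pm a_k)$. Together with Part~I, we obtain
\[
\phi_{t,\pm1}(P_j)\le2\overline\omega\beta\qquad\text{and}\qquad\tfrac12\big(\phi_{t,1}(P_j)+\phi_{t,-1}(P_j)\big)\le\overline\omega(1+\beta).
\]
The independent variables $Z_t=2\overline\omega\beta-\phi_{t,\sigma_t}(P_j)$ are therefore nonnegative, and $\mathrm EZ_t\ge\overline\omega b\ge b$. The rescaled variables $Z_t'=bZ_t/\mathrm EZ_t\le Z_t$ have mean $b$. As nonnegative functions of one fair sign, they lie in $[0,2b]$. Inequality~\eqref{eq::served} implies
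\[
\sum_tZ_t'\ \le\ M(b-\kappa+4\epsilon\beta)\ \le\ M(b-\kappa/2).
\]
By~\eqref{eq::hoeffding}, this has probability at most $\exp(-M\kappa^2/(8b^2))$. Since the $J$ events~\eqref{eq::served} cover all $\sigma$, the proposition follows.\qed

\subsection{The Order of Growth}
The two propositions can now be combined.

\begin{theorem}
\label{thm::accuracy}
Let the system~\eqref{eq::oscillators} be fully actuated.
\begin{enumerate}
\item If $\alpha$ is badly approximable, there are $c,c'>0$ such that
\[
c\,\epsilon^{-d/2}\ \le\ \log J(1+\epsilon)\ \le\ c'\epsilon^{-d/2}\log(1/\epsilon)
\]
for all small $\epsilon>0$ and all $\mathbb W$ with $\delta\le c\,\epsilon^{1+d/2}$, including $\mathbb W=\{0\}$. For $d=1$, the factor $\log(1/\epsilon)$ can be omitted.
\item For almost every $\alpha$ and $\mathbb W=\{0\}$, we have $\log J(1+\epsilon)=\epsilon^{-d/2+o(1)}$ as $\epsilon\to0$.
\end{enumerate}
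The upper bounds are achieved by polytopes. The lower bounds hold for all $B$, $\mathbb U$, and $\mathbb W$.
\end{theorem}

\proof Let $\kappa$ and $b$ be as in Lemma~\ref{lem::dio}. For the lower bounds, we take the largest $M$ with $\kappa\ge16\epsilon$, which is of order $\epsilon^{-1/(2/d+2\xi)}$. Proposition~\ref{prop::accuracy} gives $\log J(1+\epsilon)\ge\frac18(c_1/c_2)^2M^{1-12\xi}$.

For the upper bounds, we take the smallest $M$ with $b\le\epsilon/3$, which is of order $\epsilon^{-1/(2/d-4\xi)}$. Inequality~\eqref{eq::dense} implies the spanning condition of Proposition~\ref{prop::window}. Applied to differences of points of $X$, it also gives~\eqref{eq::predict} with $\beta=1+b$. If $M\delta\le\epsilon/3$, the resulting level is at most $(1+\epsilon/3)^2\le1+\epsilon$, and $\log J=O(M\log M)$. For $d=1$, the directions $\pm a_t$ are distinct, so that $\log J\le6M$.

The first statement is the case $\xi=0$. The second follows by letting $\xi$ tend to $0$.\qed

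\begin{remark}
\label{rem::entropy}
The lower bound is not a consequence of the number of distinct shapes. The planar convex sets of perimeter at most $2\pi$ include all bodies of constant width $2$. Each of them lies in a polygon with $q$ equally spaced normals and perimeter at most $2\pi/\cos(\pi/q)$. The edge lengths of such polygons add under Minkowski addition, and they are restricted only by nonnegativity and three linear constraints. This larger family is therefore covered, up to translation, by the averages of only $O(\epsilon^{-3/2})$ triangles and segments of perimeter at most $2\pi(1+\epsilon)$.
\end{remark}

\begin{remark}
Admissibility involves only the shapes of the sets, and $2r(X)\le\mathrm{diam}(X)$. The lower bounds thus persist without any state constraint, if one asks that the intrinsic deviation $\mathfrak D_\infty^\circ$ of~\cite{Houska2023}, the largest diameter in the ensemble, be at most $2(1+\epsilon)$ in the above norm.
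\end{remark}

\begin{remark}
For $\mathbb W=\{0\}$, inequality~\eqref{eq::dense} shows that $CAx_k$ is predicted within $1+b$ by a fixed linear combination of the last $M$ measurements and inputs. In the first case of Theorem~\ref{thm::accuracy}, an affine law with $O(\epsilon^{-d/2})$ coefficients therefore reaches the level $1+\epsilon$. Although polytopic dual control is meant to be less conservative than affine output feedback, it needs exponentially more variables here to match it.
\end{remark}

\section{Dependence on the Dimension}
\label{sec::dimension}
This section keeps the level fixed and lets the number of states grow.

\subsection{A Doubly Exponential Lower Bound}

\begin{theorem}
\label{thm::dimension}
Let $s\ge1$, $m=s+1$, $1\le\gamma<m$, and $K=m^2/(m-\gamma)$. Let $n$ and $M$ be positive integers with
\begin{equation}
\label{eq::range}
32\,nK^2\ \le\ M\ \le\ \frac1{2m}\exp\Big(\frac n{864K^2}\Big).
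\end{equation}
Then there is a pair $(A,C)$ with at most $n$ states that satisfies Assumption~\ref{ass::1} and $A^{mM}=I$, and that has the following properties.
\begin{enumerate}
\item For all $B$, $\mathbb U$, and $\mathbb W$, every $(\gamma,M)$-admissible ensemble $\langle P_1,\ldots,P_J\rangle$ satisfies
\[
J\ \ge\ \frac12\exp\Big(\frac M{72K^2}\Big).
\]
In particular, this is a lower bound on $J(\gamma)$.
\item Under full actuation, there is a complete certificate of level $1+M\delta$ that consists of polytopes.
\end{enumerate}
\end{theorem}

\proof The proof has four parts. They construct the system, the test sets, and the test functionals, and then count the generators.

\pt{I} Let $d=\lfloor n/2\rfloor\ge n/3$ and $\mu=1/(12K)$. We draw $q_1,\ldots,q_d$ independently and uniformly from $[mM]$, and set
\[
\rho(t)\ =\ \frac1d\sum_{l=1}^d\cos\Big(\frac{2\pi tq_l}{mM}\Big).
\]
If $mM$ does not divide $t$, the summands have mean zero. By~\eqref{eq::hoeffding}, the event $|\rho(t)|>\mu$ then has probability at most $2e^{-d\mu^2/2}\le1/(mM)$. Hence, the $q_l$ can be fixed such that $|\rho(t)|\le\mu$ for all $mM-1$ nonzero residues $t$.

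Let $A$ be as in~\eqref{eq::oscillators} with $\alpha_l=q_l/(mM)$. Let $e_0=d^{-1/2}(1,\ldots,1)\in\mathbb C^d$ and $e_t=(A^\tr)^te_0$, so that $e_t^\tr e_k=\rho(t-k)$. We define the rows of $C$ by the case $t=0$, $1\le i\le s$, of the formula
\[
a_{t,i}\ =\ e_{t+iM}-\frac1m\sum_{l\in[m]}e_{t+lM}.
\]
The formula then holds for all $t\in\mathbb Z$ and $i\in[m]$. Replacing $t$ by $t+M$ permutes these vectors, which implies
\begin{equation}
\label{eq::periodic}
r(A^{t+M}X)\ =\ r(A^tX).
\end{equation}
Since $s\mu<1$, the Gram matrix of $e_0,e_M,\ldots,e_{sM}$ is strictly diagonally dominant. Thus, $C$ has full row rank. For $t,k\in[M]$ and $(k,l)\ne(t,i)$, we have
\begin{equation}
\label{eq::gram}
a_{k,l}^\tr e_{t+iM}\le2\mu,\qquad\text{whereas}\qquad a_{t,i}^\tr e_{t+iM}\ge\Big(1-\frac1m\Big)(1-\mu)\ge\frac13 .
\end{equation}
Finally, we restrict the system to the span of all $a_{t,i}$, which is invariant under $A$, and replace the $e_t$ by their orthogonal projections onto it. This makes the system observable and preserves~\eqref{eq::periodic} and~\eqref{eq::gram}. Proposition~\ref{prop::window} applies with $\beta=1$ and gives the second statement.

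\pt{II} Let $\ell=(m+\gamma)/2$ and $\nu=(m-\gamma)/(2m)\le\frac12$. For $t\in[M]$, let $x_{t,i}$ be the positive multiple of $e_{t+iM}$ with $a_{t,i}^\tr x_{t,i}=\ell$. By~\eqref{eq::gram},
\begin{equation}
\label{eq::cross}
a_{k,l}^\tr x_{t,i}\ \le\ 6\ell\mu\ \le\ \nu\qquad\text{for }k\in[M],\ (k,l)\ne(t,i).
\end{equation}
For $\sigma\in[m]^M$, let
\[
X_\sigma\ \defeq\ \{0\}\cup\{x_{t,\sigma_t}\mid t\in[M]\}.
\]
Then $r(A^tX_\sigma)\le(\ell+s\nu)/m\le1$ for $t\in[M]$, and for all $t\in\mathbb Z$ by~\eqref{eq::periodic}. Thus, every $X_\sigma$ fits into the given ensemble $\mathfrak X_0=\langle P_j\rangle$.

\pt{III} Admissibility bounds $r(A^tX)$ only for sets that survive the first $t$ measurements. Duality removes this restriction. For fixed $t\in[M]$, we consider tuples $\mathbf x=(x_0,\ldots,x_s)$ of states and define
\begin{align*}
D&\ \defeq\ \{\mathbf x\mid\{x_0,\ldots,x_s\}\text{ fits into }\mathfrak X_0\},\\
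G&\ \defeq\ \{\mathbf x\mid\forall k\in[t]:\ r(A^k\{x_0,\ldots,x_s\})\le1\}.
\end{align*}
Both sets are convex and contain all constant tuples, and $0$ is an interior point of $G$. By Lemma~\ref{lem::survival}, the linear function
\[
f(\mathbf x)\ =\ \frac1m\sum_ia_{t,i}^\tr x_i\ \le\ r(A^t\{x_0,\ldots,x_s\})
\]
is at most $\gamma$ on $D\cap G$. If the relative interiors of two convex sets meet, the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained~\cite[Corollary~16.4.1]{Rockafellar1970}. Hence, $f=f'+f''$ for linear functions with
\[
\gamma_t\ \defeq\ \sup_Df'\ \ge\ 0\qquad\text{and}\qquad0\ \le\ \sup_Gf''\ \le\ \gamma-\gamma_t .
\]
We write $f'(\mathbf x)=\frac1m\sum_ig_{t,i}^\tr x_i$. Since $f'$ is bounded above on the constant tuples, $\sum_ig_{t,i}=0$. By~\eqref{eq::cross}, the tuple $(x_{t,0},\ldots,x_{t,s})$ lies in $G$, and $f$ takes the value $\ell$ there. As $\ell-\gamma=m^2/(2K)$, it follows that, for all $j$,
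\begin{equation}
\label{eq::gap}
\frac1m\sum_ih_{P_j}(g_{t,i})\le\gamma_t\qquad\text{and}\qquad\frac1m\sum_ig_{t,i}^\tr x_{t,i}\ge\gamma_t+\frac{m^2}{2K}.
\end{equation}
Moreover, if $\{0,x\}$ fits into $\mathfrak X_0$, then so does $\{0,-x\}$. The tuples with one entry $\pm x$ and all other entries zero then lie in $D$. Thus,
\begin{equation}
\label{eq::bounded}
\{0,x\}\text{ fits into }\mathfrak X_0\qquad\Longrightarrow\qquad|g_{t,i}^\tr x|\le m\gamma\le m^2 .
\end{equation}

\pt{IV} We translate each $P_j$ so that it contains the origin. This changes neither~\eqref{eq::gap} nor the family of sets that fit into $\langle P_j\rangle$. Let $\sigma$ be uniformly distributed, and let
\[
Z_{t,j}\ =\ g_{t,\sigma_t}^\tr x_{t,\sigma_t}-h_{P_j}(g_{t,\sigma_t}),\qquad g_\sigma\ =\ \sum_{t\in[M]}g_{t,\sigma_t}.
\]
For fixed $j$, the $Z_{t,j}$ are independent. They lie in $[-2m^2,m^2]$ by~\eqref{eq::bounded}, and their means are at least $m^2/(2K)$ by~\eqref{eq::gap}.

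For every $\sigma$, there are convex weights $\theta$ and a vector $c$ with $X_\sigma+c\subseteq\sum_j\theta_jP_j$. We compare support functions in the directions $g_{t,\sigma_t}$ and sum over $t$. This shows that some index $j$ satisfies
\begin{equation}
\label{eq::shift}
\sum_tZ_{t,j}\ \le\ -g_\sigma^\tr c .
\end{equation}
It remains to bound the effect of $c$, which depends on $\sigma$. The vector $g_\sigma$ has mean zero and covariance $\Sigma=\frac1m\sum_{t,i}g_{t,i}g_{t,i}^\tr$, and it lies in the range of $\Sigma$. With the pseudo-inverse $\Sigma^\dagger$, the mean of $g_\sigma^\tr\Sigma^\dagger g_\sigma$ equals $\mathrm{rank}\,\Sigma\le n$. Hence, $g_\sigma^\tr\Sigma^\dagger g_\sigma\le2n$ for at least half of all $\sigma$. Both $0$ and $c$ belong to $\sum_j\theta_jP_j$, so~\eqref{eq::bounded} gives $c^\tr\Sigma c\le Mm^4$. For these $\sigma$, the Cauchy--Schwarz inequality and~\eqref{eq::range} turn~\eqref{eq::shift} into
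\[
\sum_tZ_{t,j}\ \le\ m^2\sqrt{2nM}\ \le\ \frac{Mm^2}{4K}.
\]
For fixed $j$, this event has probability at most $\exp(-M/(72K^2))$ by~\eqref{eq::hoeffding}. A union bound over $j$ proves the first statement.\qed

\begin{remark}
For $\gamma>1$, one can take for $\mathbb W$ a cube that is small enough to make $1+M\delta$ as close to $1$ as desired. By Lemma~\ref{lem::complete}, no assumption on the prior is then needed. The stationary program with constraint $\mathbb X_\gamma$ is infeasible for every template that satisfies~\eqref{eq::source} and has fewer extreme vertex polytopes than stated, although the control problem is feasible with a margin.
\end{remark}

\begin{remark}
For an integer $\gamma\ge1$, the choice $s=2\gamma-1$ gives $K=4\gamma$. The largest $M$ in~\eqref{eq::range} then yields $\log\log J(\gamma)\ge c\,n/\gamma^2$ whenever $n\ge c'\gamma^2\log(2\gamma)$, with absolute constants $c,c'>0$. With this many outputs, even a conservatism factor of order $n^{1/2-\xi}$, for fixed $0<\xi<\frac12$, requires $\exp(\exp(\Omega(n^{2\xi})))$ polytopes.
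\end{remark}

\subsection{The Worst Case}
Let $J^\star_{n,s}(\gamma)$ denote the supremum of $J(\gamma)$ over all undisturbed and fully actuated systems with at most $n$ states and $s$ outputs that satisfy Assumption~\ref{ass::1}. For this class, neither the order of growth nor the range of levels in Theorem~\ref{thm::dimension} can be improved.

\begin{theorem}
\label{thm::worst}
Let $s\ge1$ and $\gamma$ be fixed.
\begin{enumerate}
\item If $1<\gamma<s+1$, then $\log\log J^\star_{n,s}(\gamma)=\Theta(n)$ as $n\to\infty$. The upper bound is achieved by polytopes.
\item If $\gamma\ge s+1$, then $J^\star_{n,s}(\gamma)=1$ for all $n\ge s$. The single set can be taken to be a polytope if $A$ has finite order.
\end{enumerate}
\end{theorem}

\proof The lower bound in the first statement follows from Theorem~\ref{thm::dimension} with the largest $M$ in~\eqref{eq::range}. The two parts below prove the upper bounds.

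\pt{I} We look for a short window that satisfies~\eqref{eq::predict} with $\beta=\gamma$. For a system with $n$ states, let
\[
\chi(z)=(z-1)\det(zI-A),\qquad q=n+1,\qquad\lambda=\frac{\gamma-1}{s+\gamma}\in(0,1).
\]
Let $\pi_t\in\mathbb R^q$ be the coefficient vector of the remainder of $z^t$ modulo $\chi$, and let $S_t=\mathrm{conv}\{\pm\pi_k\mid k\in[t]\}$. Then $S_q$ is the unit ball of the $1$-norm.

All roots of $\chi$ have modulus $1$. The divided difference of $z^t$ at $k+1$ of them is a sum of $\binom tk$ monomials in these roots. Newton's interpolation formula therefore gives $\|\pi_t\|_1\le\sum_{k<q}\binom tk2^k$, which implies
\[
S_M\ \subseteq\ (2M)^qS_q\qquad\text{for all }M\ge q.
\]
Call $t\ge q$ \emph{good} if $\pi_t\in\frac{1+\lambda}{1-\lambda}S_t$. If $t$ is not good, the subset $(1-\lambda)\pi_t+\lambda S_t$ of $S_{t+1}$ is disjoint from $S_t$, so that $\mathrm{vol}(S_{t+1})\ge(1+\lambda^q)\,\mathrm{vol}(S_t)$. If no $t$ with $q\le t<M$ is good, it follows that
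\[
(M-q)\lambda^q/2\ \le\ q^2\log(2M)\ \le\ 2q^2\sqrt M,
\]
and thus $M\le64q^4\lambda^{-2q}$. Hence, the first good index $M$ exists and obeys this bound.

For this index, $z^M\equiv\sum_{t\in[M]}c_tz^t$ modulo $\chi$, with $\sum_t|c_t|\le\frac{1+\lambda}{1-\lambda}$. Substituting $z=1$ gives $\sum_tc_t=1$. The negative coefficients thus have total modulus $c^-\le\frac\lambda{1-\lambda}=\frac{\gamma-1}m$. Substituting $z=A$ gives
\[
AX\ \subseteq\ \sum_{t\in[M]}c_tA^{t+1-M}X .
\]
Since $-a_{0,i}=\sum_{l\ne i}a_{0,l}$, we have $r(-X)\le s\,r(X)$ for every $X$. Therefore,~\eqref{eq::predict} holds with $\beta=(1+c^-)+sc^-\le\gamma$. The spanning condition follows from $M>n$ and observability. Proposition~\ref{prop::window} now yields $\log J(\gamma)\le(n+2)\,mM\log(mM)=\exp(O(n))$, with constants that depend only on $s$ and $\gamma$.

\pt{II} The set $Q=\{x\mid\forall t\in\mathbb Z,\ \forall i\in[m]:\ a_{t,i}^\tr x\le m\}$ is convex, and it is compact by observability. It satisfies $AQ=Q\subseteq\mathbb X_m$. By~\eqref{eq::diam}, it contains every set in $\mathfrak Y$ that contains the origin. Thus, $Q$ and the input $u=0$ form a complete certificate of level $m$. If $A$ has finite order, $Q$ is a polytope.\qed

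\section{Conclusions}
\label{sec::conclusions}
Better templates cannot remove the growth of polytopic dual control. For complete ensembles of a fixed undisturbed oscillator with two states, the logarithm of the number of extreme vertex polytopes must grow like $\epsilon^{-1/2}$. For undamped systems with $s$ outputs and errors in a simplex, the number is doubly exponential in the state dimension at every fixed level between $1$ and $s+1$, in the worst case.

\bigskip\noindent
The examples rely on a long memory, that is, on disturbances that vanish or are small compared with the measurement errors. The results do not give the growth rate near the optimal level for a fixed disturbance set of full dimension. The drop to a single set has been shown only without disturbances, and the logarithmic gap for $d\ge2$ remains open.

\bigskip\noindent
Finally, the lower bounds concern descriptions by vertices. The window ensembles of Section~\ref{sec::window} are described by only $O(mM)$ linear inequalities. Formulations that certify invariance directly from such inequalities are therefore a natural direction for further work.

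\end{document}
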